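# Near-Optimal Water Capping with Server Switching Costs in Convex Geographic Load Balancing

Claude

*Autonomous unpublished manuscript*

**Abstract**—Data centers under a water cap move work to wherever cooling is currently efficient, and each move turns servers on and off. We determine how far the cap and the switching cost can be controlled together. We consider $N\ge2$ data centers with convex costs, divisible servers and arbitrary inputs over $K$ slots, where switching costs money but no water. The benchmark is the cheapest offline schedule that meets its water budget in every frame of $T$ slots. Without switching costs, known algorithms match this benchmark over long horizons, up to any slack $\varepsilon>0$ per slot in cost and water. With switching costs, we prove that the best competitive ratio is $\min\{1/\varepsilon,\sqrt{NT}\}$, up to a factor $O(\log(2N/\varepsilon))$. For fixed $N$, we determine it up to constants. The upper bound comes from a new algorithm, MOOR (Movement-aware Online Optimization under Rationing). It is given $K$, $T$ and $\varepsilon$, needs neither Lipschitz costs nor strict feasibility, and exceeds the cap by $O(\sqrt{KT}\log K)$ when costs are bounded and $K$ is large.

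**Index Terms**—Competitive analysis, Data center, Geographic load balancing, Switching cost, Water footprint.

## 1 Introduction

During a drought, a data center operator may have to get through the year on a fixed water allowance. Islam, Ren, Quan, Shakir and Vasilakos [1] proposed to do so in software, by routing work among sites and powering down idle servers. Their algorithm, WATCH, approaches the cost of an offline schedule that balances its water budget every $T$ slots, and its average overshoot vanishes. This holds for arbitrary inputs.

**Limitations of the existing research.** Toggling servers is costly, and this cost is the main difficulty in right-sizing a data center [3], [4]. It appears in the simulations of [1], but not in the theorem. Algorithms for convex function chasing [5], [6] handle switching but have no long-term constraints. The results we know that combine the two restrict the cost functions or bound regret instead of a competitive ratio (Section 6). This leaves a basic question: *what must an online operator pay to respect a water cap when switching is not free?*

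**Proposed approach.** Let $c^*(N,T,\varepsilon)$ be the best competitive ratio with slack $\varepsilon\in(0,1]$ per slot, as defined in Section 3.3. For convex costs, $N\ge2$ and switching that draws no water, we prove the following.

- For all $N$, $T$ and $\varepsilon$, the ratio $c^*$ is $\min\{1/\varepsilon,\sqrt{NT}\}$ up to a factor $O(\log(2N/\varepsilon))$.
- For fixed $N$,
$$c^*=\Theta\Big(\min\Big\{\frac1\varepsilon,\ \sqrt{T\ln\Big(2+\frac1{\varepsilon\sqrt T}\Big)},\ T\Big\}\Big).\tag{1}$$

Either requirement alone permits a ratio independent of $T$. Together they force the ratio to grow with $T$, even with two sites. The lower bounds hold for randomized algorithms, on instances in which only water efficiency varies.

## 2 Background

- **Deficit queues.** WATCH follows the Lyapunov method [2]. In each slot it minimizes operating cost plus a water price, which rises with the accumulated deficit. Because the price changes slowly, the benchmark's surpluses and deficits within a frame nearly cancel.

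- **Competitive switching.** A chasing algorithm guarantees a multiple of the optimal *nonnegative* cost. Applying it to priced water multiplies the benchmark's water use as well, which destroys this cancellation.

The conflict is inherent. Suppose a coin toss decides in each slot which of two sites is more water-efficient. An online operator saves $O(1)$ units of water per move in expectation. An offline operator moves once, to the winner of the next $T$ tosses, and saves about $\sqrt T$. With $N$ sites, one offline move can exploit $\Omega(N)$ such patterns and save about $\sqrt{NT}$.

## 3 Switching-Aware Water Management

### 3.1 General approach

MOOR has three components. A **price** converts water into cost. An **anchor**, recomputed once per frame, tracks configurations from which the budget can be met cheaply. A **local rule** moves around the anchor during the frame and pays for its movement out of the savings it obtains.

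### 3.2 Model

There are $K=HT$ slots, grouped into $H$ frames of $T$ slots. Throughout, $\|\cdot\|$ is the $\ell_1$ norm.

**Data centers.** Let $x_{t,i}$ be the number of active servers at site $i$ multiplied by the cost of toggling one of them. Server counts are continuous. We scale money so that every configuration lies in $X=\{x\in\mathbb R_+^N:\|x\|\le1\}$. The initial state is $x_0=0$.

**Water consumption.** There are $M$ capped resources, such as total water, water at each site, or carbon. The vector $w_t$ is consumption in slot $t$ minus that slot's reference budget, scaled to lie in $[-1,1]^M$. The caps require $\sum_tw_t\le0$.

**Decisions.** Slot $t$ reveals a nonempty compact convex menu
$$C_t\subseteq X\times\mathbb R_+\times[-1,1]^M.$$
The operator then chooses $(x_t,g_t,w_t)\in C_t$, where $g_t$ is the operating cost.

This covers the model of [1] whenever its delay cost is convex, for example when the delay threshold is zero. The menu consists of the states and consumptions of the feasible dispatch decisions, with $g$ ranging from the decision's cost to a fixed upper bound.

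### 3.3 Problem formulation

The cost of a schedule is $\mathrm{Cost}=\sum_t(g_t+\|x_t-x_{t-1}\|)$. A schedule is *paced* if $\sum w_t\le0$ within every frame. We assume that one exists and define
$$\mathbf{P1}:\qquad \mathrm{OPT}=\min\{\mathrm{Cost}:\text{the schedule is paced}\}.$$
This benchmark knows the whole horizon. Without switching costs its frames decouple, and it becomes the $T$-slot lookahead benchmark of [1].

For $\varepsilon\in(0,1]$, call $c\ge1$ *achievable* if some online algorithm, possibly randomized, guarantees
$$\mathbb E\,\mathrm{Cost}\le c\,\mathrm{OPT}+\varepsilon K+o(K),\qquad \mathbb E\sum_tw_{t,j}\le\varepsilon K+o(K)\quad\text{for all }j.\tag{2}$$
Here $K\to\infty$ with $N$, $T$, $M$ and a bound on $g_t$ fixed, and the $o(K)$ terms are uniform over instances. The infimum of the achievable ratios is $c^*(N,T,\varepsilon)$. Our bounds on it do not depend on $M$ or on the bound on $g_t$.

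### 3.4 MOOR

**Main challenge.** The operator learns how much switching a frame required only when the frame ends. If none was required, it must have moved very little. If much was required, it must already have saved a comparable amount of water.

**Solution.** Let $q_h=\sum_{t\le hT}w_t$ and $\eta=1/(2\sqrt{KT})$. Frame $h$ uses the exponential prices (compare [16])
$$p_{h,j}=\frac\eta M\exp\Big(\eta q_{h-1,j}-\frac{h-1}{4H}\Big).\tag{3}$$

For $\theta\in\mathbb R^N$, let $\Omega_h(\theta)$ be the minimum of $\mathrm{Cost}-\langle\theta,x_{hT}\rangle$ over paced schedules for the first $h$ frames, with $\Omega_0=0$. This function is concave and 1-Lipschitz in $\ell_\infty$. For almost every $\theta$, every minimizer ends in the state $-\nabla\Omega_h(\theta)$.

Give $\theta$ independent coordinates with density $2\cos^2(\pi\theta_i)$ on $[-\frac12,\frac12]$. The anchor of frame $h$ is
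$$y_h=\mathbb E[-\nabla\Omega_{h-1}(\theta)]\in X.\tag{4}$$
It depends only on earlier frames. This is a version of Sellke's functional Steiner point [5], with a density suited to $\ell_1$.

Given $\ell,\nu>0$, put $\alpha=1/(e^\ell-1)$ and
$$\psi(\xi)=\frac1\nu\sum_i\Big[(|\xi_i|+\alpha)\ln\Big(1+\frac{|\xi_i|}\alpha\Big)-|\xi_i|\Big].$$
Let $D(v,\xi)=\psi(v)-\psi(\xi)-\langle\nabla\psi(\xi),v-\xi\rangle$. The local rule combines $D$ with a pull toward the anchor, as in the centered mirror descent of Jacobsen and Cutkosky [14].

> **Algorithm 1: MOOR**
>
> 1. Set $\ell=2\ln\big(2+22N/(\varepsilon\sqrt T)\big)$, $\nu=\sqrt{\ell/T}$ and $\kappa=4\nu$.
> 2. At the start of frame $h$, compute $p_h$ and $y_h$, and reset $\xi=0$.
> 3. In each slot $t$ of the frame, choose $(x_t,g_t,w_t)\in C_t$ to minimize
> $$\mathbf{P2}:\quad g+\langle p_h,w\rangle+\kappa\|x-y_h\|+D(x-y_h,\xi),$$
> and then set $\xi=x_t-y_h$.
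>
> *Short frames.* If $4T\le6\sqrt{T\ell}$, omit $D$ and use $\kappa=4$.
>
> *Coarse mode (an alternative for large $\varepsilon$).* Use P2 with $\ell=\ln(N+1)$, $\nu=\varepsilon/6$, $\kappa=0$ and $y_h=0$, and never reset $\xi$ after the start.

**Analysis.** The following theorem bounds both water and cost.

**Theorem 1.** *Suppose that the menus are as in Section 3.2 and a paced schedule exists. For $\varepsilon\in(0,1]$, let*
$$c=122\sqrt{NT\min\{N,\ell\}\min\{T,\ell\}},$$
*or let $c=12\ln(N+1)/\varepsilon$ in coarse mode. Put $B=c\,\mathrm{OPT}+\varepsilon K$. Then MOOR satisfies the following.*

**a.** *For every resource $j$,*
$$\sum_tw_{t,j}\le\sqrt{KT}\,\Big(\tfrac12+2\ln\big(M(B+1)\big)\Big).$$

**b.** $\mathrm{Cost}\le c\,\mathrm{OPT}+\varepsilon K+1$.

In particular, $\varepsilon=1/K$ gives $\mathrm{Cost}\le O(\sqrt{NT}\log(2NK))\,\mathrm{OPT}+2$. The proof uses one lemma for each component.

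**Lemma 1 (prices).** *If $\mathrm{Cost}+\sum_h\langle p_h,q_h-q_{h-1}\rangle\le B$, then parts a and b hold.*

*Proof.* Let $a=\eta(q_{h,j}-q_{h-1,j})$. Then $|a|\le\frac12$ and $a^2\le1/(4H)$, so
$$p_{h+1,j}\le p_{h,j}e^{a-a^2}\le p_{h,j}(1+a).$$
Summing over $h$ and $j$ gives
$$\sum_h\langle p_h,q_h-q_{h-1}\rangle\ge\frac1M\sum_je^{\eta q_{H,j}-1/4}-1.$$
Hence $\mathrm{Cost}+\frac1M\sum_je^{\eta q_{H,j}-1/4}\le B+1$. Every term on the left is nonnegative, and both claims follow. ∎

Let $F_h(y)$ be the least cost of serving frame $h$ within its budget when starting from state $y$. This function is finite, convex and 1-Lipschitz. Let $Y=\sum_{h=1}^H\|y_{h+1}-y_h\|$.

**Lemma 2 (anchors).** *For $\ell\ge1$ and $\chi=\min\{4N,9\sqrt{N\ell}\}$,*
$$\sum_hF_h(y_h)\le4\,\mathrm{OPT}+Y,\qquad Y\le\chi\,(\mathrm{OPT}+He^{-\ell}).$$

*Proof.* Put $\varphi_h=\Omega_h-\Omega_{h-1}$. Fix $\theta\in[-\frac12,\frac12]^N$ and a minimizer for $\Omega_h(\theta)$. Suppose it enters frame $h$ in state $x'$, leaves in state $x''$, and pays $A$ during the frame. Since $\|x''-x'\|\le A$,
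$$\Omega_h(\theta)\ge\Omega_{h-1}(\theta)+A-\langle\theta,x''-x'\rangle\ge\Omega_{h-1}(\theta)+A/2.$$
Thus $\varphi_h(\theta)\ge0$ and $F_h(x'')\le\|x''-x'\|+A\le4\varphi_h(\theta)$. Jensen's inequality gives $F_h(y_{h+1})\le4\,\mathbb E\varphi_h$.

Let $x^*$ be the final state of an optimal schedule. Then $\Omega_H(\theta)\le\mathrm{OPT}-\langle\theta,x^*\rangle$. For every even, nonnegative, integrable weight $\omega(\theta)$, symmetry gives
$$\sum_h\mathbb E[\varphi_h\omega]=\mathbb E[\Omega_H\omega]\le\mathrm{OPT}\cdot\mathbb E\omega.\tag{5}$$
Taking $\omega=1$ and using the Lipschitz property of $F_h$ proves the first claim.

Let $s_i=-2\pi\tan(\pi\theta_i)$ be the logarithmic derivative of the density. The $s_i$ are independent and symmetric, with $\mathbb E|s_i|=4$ and $\mathbb Es_i^2=4\pi^2$. The density vanishes on the boundary of the cube, so integration by parts gives
$$y_{h+1}-y_h=-\mathbb E\nabla\varphi_h=\mathbb E[\varphi_hs].$$
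By (5) with $\omega=\|s\|$, we obtain $Y\le4N\,\mathrm{OPT}$.

For the other bound, choose $v\in\{\pm1\}^N$ with $\langle v,y_{h+1}-y_h\rangle=\|y_{h+1}-y_h\|$. Set
$$Z=\langle v,s\rangle,\qquad\zeta=\sqrt{\frac\ell{2\pi^2N}},\qquad\omega=\frac\zeta2\|s\|_2^2+\frac\ell\zeta.$$
Conditioning on the magnitudes $|s_i|$ and using $\cosh u\le e^{u^2/2}$ gives $\mathbb Ee^{\zeta(Z-\omega)}\le e^{-\ell}$. Since $u^+\le e^{u-1}$, it follows that $\mathbb E(Z-\omega)^+\le e^{-\ell-1}/\zeta$.

On the cube, the function $\tilde\varphi=\varphi_h-\min\varphi_h$ satisfies $0\le\tilde\varphi\le\min\{\varphi_h,2\}$. Because $\mathbb EZ=0$,
$$\|y_{h+1}-y_h\|=\mathbb E[\tilde\varphi Z]\le\mathbb E[\varphi_h\omega]+e^{-\ell}/\zeta.$$
Both $\mathbb E\omega=2\pi\sqrt{2N\ell}$ and $1/\zeta$ are at most $9\sqrt{N\ell}$. Summing over $h$ and applying (5) completes the proof. ∎

**Lemma 3 (local rule).** *Run P2 on slots $1,\dots,n$ with a fixed anchor $y\in X$ and arbitrary prices $p(t)$. Write $\xi_t=x_t-y$, with $\xi_0=0$. For any choices $(x'_t,g'_t,w'_t)\in C_t$, put $v_t=x'_t-y$, $v_0=0$ and $P=\sum_t\|v_t-v_{t-1}\|$. Then*
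$$\begin{aligned}\sum_t\big(g_t+\langle p(t),w_t\rangle+2\|\xi_t-\xi_{t-1}\|\big)\le{}&\sum_t\big(g'_t+\langle p(t),w'_t\rangle\big)+\Big(\kappa n+\frac{2\ell}\nu\Big)P\\&+(4\nu-\kappa)\sum_t\|\xi_t\|+2\nu N\alpha n.\end{aligned}$$

*Proof.* The optimality condition for the convex program P2 gives the three-point inequality
$$\begin{aligned}&g_t+\langle p(t),w_t\rangle+\kappa\|\xi_t\|+D(\xi_t,\xi_{t-1})\\&\qquad\le g'_t+\langle p(t),w'_t\rangle+\kappa\|v_t\|+D(v_t,\xi_{t-1})-D(v_t,\xi_t).\end{aligned}\tag{6}$$
Let $d_t=\nabla\psi(\xi_t)$. Since $|\xi_{t,i}|\le1$, we have $\|d_t\|_\infty\le\ell/\nu$. Using $D(v,\xi_t)=\psi(v)+D(0,\xi_t)-\langle d_t,v\rangle$ and summing by parts,
$$\sum_t\big[D(v_t,\xi_{t-1})-D(v_t,\xi_t)\big]=-D(0,\xi_n)+\sum_t\langle d_n-d_{t-1},v_t-v_{t-1}\rangle\le\frac{2\ell}\nu P.$$

Each coordinate term of $\psi$ has second derivative $1/(\nu(|r|+\alpha))$ at $r$. Its divergence between $a$ and $b$ is therefore at least $(a-b)^2/(2\nu m)$, where $m=|a|+|b|+\alpha$. The inequality $2|a-b|\le(a-b)^2/(2\nu m)+2\nu m$ now yields
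$$2\|\xi_t-\xi_{t-1}\|\le D(\xi_t,\xi_{t-1})+2\nu\big(\|\xi_t\|+\|\xi_{t-1}\|+N\alpha\big).$$
Sum (6) over $t$, insert these two bounds, and use $\|v_t\|\le P$. ∎

*Proof of Theorem 1.* Let $\Gamma=\min\{4T,6\sqrt{T\ell}\}$, and note that $\ell>1$. In frame $h$, compare MOOR with the schedule attaining $F_h(y_h)$. That schedule has $\sum_t\langle p_h,w'_t\rangle\le0$. We claim that
$$\sum_{t\in\text{frame }h}\big(g_t+\langle p_h,w_t\rangle+2\|\xi_t-\xi_{t-1}\|\big)\le\Gamma\big(F_h(y_h)+Ne^{-\ell}\big),\tag{7}$$
where the displacement before the frame's first slot is taken as zero.

If $D$ is used, (7) follows from Lemma 3 with $n=T$, because $\kappa T+2\ell/\nu=6\sqrt{T\ell}$ and $\alpha\le2e^{-\ell}$. For short frames, (6) holds without its $D$ terms and with $\kappa=4$. Then (7) follows from $2\sum\|\xi_t-\xi_{t-1}\|\le4\sum\|\xi_t\|$ and $\|v_t\|\le P$.

To bound switching, route each move between frames through the old anchor and then the new one. The return to an anchor is no longer than the path taken from it. Total switching is thus at most $Y+2\sum\|\xi_t-\xi_{t-1}\|$.

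Sum (7) over frames and apply Lemma 2, using $\Gamma\ge4$ and $4\le\chi\le4N$:
$$\begin{aligned}\mathrm{Cost}+\sum_h\langle p_h,q_h-q_{h-1}\rangle&\le4\Gamma\,\mathrm{OPT}+(\Gamma+1)Y+\Gamma HNe^{-\ell}\\&\le\tfrac94\Gamma\chi\,\mathrm{OPT}+6N\Gamma He^{-\ell}.\end{aligned}$$
We have $\frac94\Gamma\chi\le c$. Since $\sqrt\ell\,e^{-\ell/2}\le e^{-1/2}$, the last term is at most $22Ne^{-\ell/2}K/\sqrt T\le\varepsilon K$. Lemma 1 finishes this case.

In coarse mode, apply Lemma 3 once, with $n=K$ and an optimal paced schedule as the comparator. Its priced water is nonpositive in every frame. Here $\alpha=1/N$ and $\|\xi_t\|\le1$, so the right side is at most $(2\ell/\nu)\,\mathrm{OPT}+6\nu K=B$. Lemma 1 applies again. ∎

## 4 Performance Limits

### 4.1 Setup

The hard instances are simple cases of the model in [1]. There are $N\ge2$ identical sites and one water cap. The workload is constant and needs half of all servers, so the feasible states are
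$$x\in[0,1/N]^N,\qquad\textstyle\sum_ix_i\ge\frac12.$$
Operating cost is zero, and power is proportional to the number of active servers. Section 5.1 adds a positive operating cost.

Let $\sigma_t$ be independent fair signs. Site $i$ consumes water at the rate
$$e_i(t)=1+\tfrac14(\sigma_ta_{t,i}+2b_t),$$
and the reference budget is $\frac12$ per slot. The pattern $a_t\in[-1,1]^N$ is deterministic. The common term $b_t\in[-\frac12,\frac12]$ depends only on $\sigma_1,\dots,\sigma_t$. Then $w_t=\langle e(t),x_t\rangle-\frac12$ lies in $[-1,1]$, and
$$w_t\ge\tfrac14\big(b_t+\sigma_t\langle a_t,x_t\rangle\big),$$
with equality when $\sum_ix_{t,i}=\frac12$.

For an online algorithm, $x_{t-1}$ is independent of $\sigma_t$. Therefore
$$\mathbb E\,\sigma_t\langle a_t,x_t\rangle=\mathbb E\,\sigma_t\langle a_t,x_t-x_{t-1}\rangle\ge-\mathbb E\|x_t-x_{t-1}\|.\tag{8}$$
It follows that $\mathbb E\,\mathrm{Cost}+4\,\mathbb E\sum_tw_t\ge\mathbb E\sum_tb_t$. If every realization has a paced schedule, then (2) implies
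$$c\,\mathbb E\,\mathrm{OPT}+5\varepsilon K+o(K)\ge\mathbb E\sum_tb_t.\tag{9}$$

We use Khintchine's inequality [20], $\mathbb E|\sum_iz_i\sigma_i|\ge\|z\|_2/\sqrt2$. The next lemma supplies many patterns that one configuration can exploit together. It follows from a standard random embedding [19], whose proof we include.

**Lemma 4.** *There is an integer $R_N\ge1$ with $R_N\le N$ and $R_N=\Omega(N)$ such that the following holds for every $1\le R\le R_N$. There are zero-sum vectors $a^1,\dots,a^R\in[-1,1]^N$ such that, for every $\tau\in\{\pm1\}^R$, some $u\in[0,1/N]^N$ satisfies*
$$\textstyle\sum_iu_i=\frac12\quad\text{and}\quad\langle a^r,u\rangle=\tau_r/(12\sqrt R)\ \text{ for all }r.$$

*Proof.* Let $m=\lfloor N/2\rfloor\ge N/3$. We first find an $R\times m$ sign matrix $A$ for which $f(z)=\|A^\top z\|/m$ is at least $\|z\|_2/4$ for all $z$. For $R=1$, take all entries equal to one.

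For larger $R$, choose $A$ uniformly at random. For a Euclidean unit vector $z$, the value $f(z)$ is an average of $m$ independent sub-Gaussian variables with mean in $[1/\sqrt2,1]$. It lies in $[\frac12,\frac32]$ except with probability $2e^{-c_0m}$, where $c_0>0$ is absolute.

If $R$ is at most a small constant times $m$, some $A$ satisfies these bounds throughout a $\frac18$-net of the sphere of size at most $17^R$. Since $f$ is a seminorm, its maximum on the sphere is at most $\frac32\cdot\frac87<2$. Its minimum is then at least $\frac12-\frac28=\frac14$.

The set $A[-1,1]^m$ has support function $mf$, so it contains the Euclidean ball of radius $m/4\ge N/12$. Choose $v\in[-1,1]^m$ with $Av=N\tau/(12\sqrt R)$. Let $x^\circ$ have all coordinates equal to $1/(2N)$, and let $A_r$ be row $r$ of $A$. Take $a^r=(A_r,-A_r)$ and $u=x^\circ+(v,-v)/(2N)$, padding with a zero if $N$ is odd. ∎

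### 4.2 Results

**Theorem 2.** *For $N\ge2$, $T\ge1$ and $\varepsilon\in(0,1]$, let $L=\ln(2+1/(\varepsilon\sqrt T))$. Then, with an absolute implied constant,*
$$c^*(N,T,\varepsilon)=\Omega\Big(\min\Big\{\frac1\varepsilon,\ \sqrt{NT}+\sqrt{T\min\{T,L\}}\Big\}\Big).$$

*Proof.* Let $c$ be achievable. We use two families of instances.

**Many weather patterns.** Fix integers $1\le n\le T$ and $1\le R\le R_N$. Place $\lfloor T/n\rfloor$ segments of $n$ slots in each frame, and set $a_t=0$ and $b_t=0$ in the remaining slots. There are $S\ge K/(2n)$ segments in all.

Group consecutive segments $R$ at a time. In the $r$-th segment of a group, let $G_t$ be the running sum of that segment's signs, starting from zero, and set
$$a_t=a^r,\qquad b_t=\frac{|G_t|-|G_{t-1}|}{12\sqrt R}.$$

The offline schedule holds one state $u$ from Lemma 4 throughout each group. It chooses $\tau_r$ opposite in sign to the final sum of segment $r$. Every segment then has net consumption zero, so the schedule is paced. Each move costs at most one, so $\mathrm{OPT}\le S/R+1$.

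Khintchine's inequality gives $\mathbb E\sum_tb_t\ge S\sqrt{n/R}/17$. Multiply (9) by $R/S$ and let $K\to\infty$ to obtain
$$c\ge\sqrt{nR}/17-10\varepsilon nR.$$

Let $Q=\min\{TR_N,(340\varepsilon)^{-2}\}$. If $Q\ge1$, choose $n=\min\{T,\lfloor Q\rfloor\}$ and $R=\lfloor Q/n\rfloor$. Then $Q/2\le nR\le Q$ and $c\ge\sqrt{nR}/34$. If $Q<1$, then $1/\varepsilon<340$ and we use $c\ge1$. In both cases,
$$c=\Omega\big(\min\{1/\varepsilon,\sqrt{NT}\}\big).\tag{10}$$

**Rare weather events.** Fix an integer $1\le j\le T/2$, and let $n=\lfloor T/(2j)\rfloor\ge T/(4j)$. Take $a$ and $u$ from Lemma 4 with $R=1$ and $\langle a,u\rangle=-1/12$.

In each frame, set $a_t=a$ in the first $jn$ slots and $a_t=0$ afterward. Divide those slots into $j$ runs of length $n$. Call the frame *extreme* if the signs in every run sum to at least $\sqrt{n/2}$.

The sum $G$ of a run has $\mathbb EG^2=n$ and $\mathbb EG^4\le3n^2$. The Paley–Zygmund inequality and symmetry give $\Pr(G\ge\sqrt{n/2})\ge1/24$. So a frame is extreme with probability $\pi_0\ge24^{-j}$.

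In an extreme frame, set $b_t=1/(12\sqrt{2n})$ in the next $jn$ slots. All other $b_t$ are zero. An extreme frame has $\sum b_t=j\sqrt{n/2}/12\ge\sqrt{jT}/34$.

The offline schedule uses $u$ in the first $jn$ slots of each extreme frame and $x^\circ$ at all other times. It is paced, and it pays at most one per extreme frame in addition to its initial move. By (9), $c\pi_0+5\varepsilon T\ge\pi_0\sqrt{jT}/34$. Hence
$$c\ge\sqrt{jT}/68\qquad\text{whenever }24^j\le\frac1{340\varepsilon\sqrt T}.$$

If some $j$ qualifies, the largest one is $\Omega(\min\{T,L\})$, and this bound together with (10) proves the theorem. If none qualifies, then $\min\{T,L\}=O(1)$ and (10) suffices. ∎

**Corollary 1.** *In the model of Section 3.2, for $N\ge2$ and $\varepsilon\in(0,1]$,*
$$\Omega\big(\min\{1/\varepsilon,\sqrt{NT}\}\big)\le c^*\le O\big(\min\{1/\varepsilon,\sqrt{NT}\}\log(2N/\varepsilon)\big).$$
*For fixed $N$, equation (1) holds with constants that depend only on $N$.*

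*Proof.* Bounded costs give $\mathrm{OPT}=O(K)$, so the overshoot in Theorem 1 is $o(K)$. Use the better of the two modes. In general $\ell=O(\log(2N/\varepsilon))$, and for fixed $N$ we have $\ell=O(L)$. Theorem 2 supplies the lower bounds. ∎

## 5 Extension

### 5.1 Positive operating cost

Suppose every option has operating cost at least $1/\rho$, where $\rho\ge1$. Powering up any configuration then costs no more than $\rho$ slots of operation, and the slack $\varepsilon$ can be removed.

**Corollary 2.** *On such instances with $N\ge2$, the best ratio for which (2) holds with $\varepsilon=0$ is $\sqrt{\min\{\rho,NT\}}$, up to a factor $O(\log(2N\rho))$.*

*Proof.* We have $\varepsilon K\le\varepsilon\rho\,\mathrm{OPT}$. For the upper bound, apply Theorem 1 with $\varepsilon=1/\rho$, or in coarse mode with $\varepsilon=\rho^{-1/2}$.

For the lower bound, use the first family of Theorem 2 with $Q=\min\{\rho,TR_N\}$ and constant operating cost $1/\rho$. This adds $K/\rho\le2S/R$ to OPT. Inequality (9) then gives $3c\ge\sqrt{nR}/17$. ∎

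### 5.2 Short-term forecasts

**Corollary 3.** *Suppose the operator sees $C_t,\dots,C_{t+W-1}$ exactly in slot $t$, where $1\le W\le T$. For $N\ge2$ and $0<\varepsilon\le1/(170NT)$, the best achievable ratio is $\sqrt{NT/W}$, up to a factor $O(\log(1/\varepsilon))$.*

*Proof.* Cut each frame into $\lceil T/W\rceil$ blocks of at most $W$ slots, and treat each block as one slot. A plan for a block is represented by three quantities:

- its first state;
- its total net consumption divided by $W$;
- a charge equal to its operating cost plus twice its internal switching.

Allowing larger charges, up to a fixed bound, makes this menu compact and convex. True cost is at most the merged cost, and the merged optimum is at most $3\,\mathrm{OPT}$. Theorem 1 gives the upper bound.

For the lower bound, use the first family of Theorem 2 with $R=R_N$ and one segment per frame. The segment consists of $n=\lfloor T/W\rfloor$ slots whose indices are multiples of $W$. Now $x_{t-W}$ is independent of $\sigma_t$, so (8) holds with $x_{t-W}$ in place of $x_{t-1}$. The intervals $(t-W,t]$ are disjoint, so (9) still holds. It gives
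$$c\ge\sqrt{nR}/17-5\varepsilon TR\ge\sqrt{nR}/34.\qquad∎$$

### 5.3 Switching that draws water

The assumption that switching draws no water cannot be dropped.

**Proposition 1.** *Let $N\ge2$ and $T\ge32$, and suppose each unit of switching draws $\gamma\in(0,\frac14]$ units of water. For every online algorithm, some instance with a paced schedule forces expected overshoot at least $\gamma K/(3T)$, whatever the algorithm pays.*

*Proof.* Let $a$ have $m=\lfloor N/2\rfloor$ entries equal to $1$, another $m$ equal to $-1$, and any remaining entry zero. In the setup of Section 4.1, use
$$e_i(t)=1+\gamma(\sigma_ta_i+2b_t),\qquad b_t=\frac{|G_t|-|G_{t-1}|}3-\frac1T,$$
where $G_t$ is the running sum of signs within the frame.

The states $u^\pm=x^\circ\pm a/(6m)$ are feasible and have $\langle a,u^\pm\rangle=\pm\frac13$. In each frame, the offline schedule chooses the one whose sign is opposite to the final sum. It switches at most one unit per frame, so it is paced.

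By (8), an online algorithm's switching draws at least as much water in expectation as it saves. Its expected overshoot is therefore at least
$$\gamma\,\mathbb E\sum_tb_t\ge\gamma H\big(\sqrt{T/2}/3-1\big)\ge\gamma H/3.\qquad∎$$

## 6 Related Work

The frame benchmark is due to Neely [2] and was applied to water in [1]. Liakopoulos et al. [12] and Braverman et al. [13] study related window benchmarks in online learning. These guarantees do not charge for switching.

Lin et al. [3], [4] developed competitive right-sizing and load balancing without long-term caps. Convex function chasing has ratio $O(N)$ in every norm [5] and $O(\sqrt{N\log K})$ in the Euclidean norm [5], [6]. Lemma 2 adapts the Steiner point and concentration arguments of [5]–[7] to paced schedules and to $\ell_1$. The $\sqrt N$ obstruction goes back to Friedman and Linial [17], and a conflict between regret and competitive ratio to Andrew et al. [18]. The local rule draws on comparator-adaptive learning [14], including its study with switching costs [15].

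The closest trade-off is that of Bhattacharya et al. [8]. They chase linear packing and covering constraints in $\ell_1$, enforcing the packing constraints at every step up to a factor $1+\varepsilon$, with ratio $O(\varepsilon^{-1}\log(N/\varepsilon))$. Their benchmark cannot move allowance between slots, which is the source of the dependence on $T$ here.

Several papers combine switching with long-term objectives. Lechowicz et al. [9] compete with the unrestricted optimum under one linear demand constraint, assuming bounds on cost gradients and switching weights. Li et al. [10] use a frame-based benchmark with strongly convex costs and squared switching. Abdullah et al. [11] prove regret bounds for costs and constraints with memory. To our knowledge, the dependence on $T$ in Corollary 1 is new.

## 7 Conclusion

For convex load balancing against paced schedules, with switching that draws no water, the best competitive ratio is $\min\{1/\varepsilon,\sqrt{NT}\}$ up to a logarithm. For a fixed number of sites, the whole trade-off is determined up to constants. The guarantee of WATCH therefore cannot survive the addition of switching costs, and MOOR comes within a logarithmic factor of the best possible replacement. Closing the logarithmic gap for growing $N$ remains open, as does removing the need to know $T$.
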